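# How Many Rules Must Be Kept When the Thresholds Can Change?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayardo and Agrawal proposed mining two support/confidence borders once, so that a user can later change the interestingness metric and the minimums on support and confidence without returning to the data. We show that for chi-squared value, gini and entropy gain, both borders can miss the best rule when minimum confidence is below the base rate of the consequent. We then determine how many rules must be kept instead. With two classes and $n$ records, $P$ of them positive, the worst case is $\frac n2B+O(n)$, where $B$ is a Brjuno sum formed from the continued fraction of $P/n$. This is $\frac14n\ln n+O(n)$ for balanced classes. For $P=\lfloor\beta n\rfloor$ with $\beta$ irrational, it is $O(n)$ exactly when $\beta$ is a Brjuno number. The lower bound holds for conjunctions over $O(\log^3n)$ categorical columns. The worst case rises to $\Theta(n^2)$ if the metric may be any convex function minimized at the base rate, or if the three standard metrics are computed over three classes.

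## 1. Introduction

An optimized rule miner returns the best rule under some metric among those meeting a minimum support (*minsup*) and a minimum confidence (*minconf*). Users seldom know good thresholds in advance. They can mine again after every change, or they can mine one set of rules that holds an answer for every setting. The second approach is attractive when that set is small.

Bayardo and Agrawal [1] proposed the upper and lower support/confidence borders for this purpose. Each border has at most one rule per support value. For metrics that increase with both support and confidence, they observed that the upper border remains sufficient when the thresholds change. For chi-squared value, gini and entropy gain, which also reward negative correlation, they used both borders, with the constraints fixed before mining. Their introduction and conclusions present adjustable thresholds as available for all of these metrics.

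In this paper, we show that the two guarantees do not combine, and that no other choice of $O(n)$ rules repairs the problem on all data-sets of $n$ records. Suppose that $P$ records satisfy the consequent. Let $q_0,\dots,q_K$ be the denominators of the convergents of $P/n$, and put $q_{K+1}=n$. For each of the three metrics, the worst-case number of rules that must be kept is

$$\frac n2\sum_{k\le K,\ q_k\ge2}\frac{\ln q_{k+1}}{q_k}\;+\;O(n).$$

The answer therefore depends on how well the base rate is approximated by simple fractions. It is about $\frac14n\ln n$ at base rate $1/2$, about $\frac16n\ln n$ at $1/3$ or $2/3$, and $O(n)$ when $P=\lfloor n/\sqrt2\rfloor$. Among irrational limiting base rates, the dividing line is Brjuno's condition from the theory of small divisors.

With two classes, the extra rules are needed only when minconf is below the base rate, as happens with a 50% threshold and a majority class. We also show that two natural extensions of the border theorem require quadratically many rules. In one of them, all the rules involved have confidence above the base rate. Table 1 summarizes the bounds.

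| Metric | Classes | Worst-case number of rules |
|---|---|---|
| support, confidence, gain, laplace, lift, conviction | 2 | at most $P+1$ (elementary) |
| chi-squared, gini, entropy gain | 2 | the formula above |
| any convex metric minimized at the base rate | 2, equal sizes | $\frac{3}{4\pi^2}n^2+O(n\log n)$ |
| chi-squared, gini, entropy gain | 3, equal sizes | $\Theta(n^2)$ |

Table 1. Rules needed to answer every setting of minsup and minconf.

## 2. Preliminaries

### 2.1 Problem Statement

As in [1], an *instance* consists of a data-set, a set of conditions, a consequent $C$, and a set of fixed constraints. Antecedents are conjunctions, or alternatively disjunctions, of conditions. The empty antecedent is always true. By a *rule* we mean one that satisfies the fixed constraints and whose antecedent holds on some record.

A record is *positive* if it satisfies $C$, and *negative* otherwise. There are $n$ records and $P$ positives, with $0<P<n$. The *base rate* is $\alpha=P/n$, and we write $\mu=\min(\alpha,1-\alpha)$. The *table* of a rule is the pair $(a,s)$, where its antecedent holds on $a$ records, $s$ of them positive. Its support is $s$ and its confidence is $s/a$. Tables are integer points of the parallelogram $0\le s\le P$, $0\le a-s\le n-P$.

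PROBLEM (THRESHOLD-COMPLETE RULE MINING): Given an instance and a metric $f$, find a set $R$ of rules such that, whenever some rule meets a given minsup and minconf, $R$ contains a rule that maximizes $f$ among those meeting them.

We call such a set *complete*. Let $W_f(P,n)$ be the size of a smallest complete set, maximized over all instances with these values of $P$ and $n$.

The *triple* of a rule consists of its support, its confidence and its value under $f$. One rule *dominates* another if its triple is at least as large in each coordinate.

OBSERVATION 2.1: The size of a smallest complete set is the number of distinct maximal triples.

*Proof:* An optimal rule can be replaced by any rule that dominates it, so one rule per maximal triple suffices. Conversely, set the thresholds to the support and confidence of a maximal triple. Every optimal rule then has that triple. □

The metrics in the first row of Table 1 do not decrease when $a$ decreases at fixed $s$. One rule per support value is therefore complete for them.

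### 2.2 Previous Work on Optimal Rule Sets

The closest results are those of Bayardo and Agrawal [1]. Their upper border consists of the rules that are Pareto-optimal for high support and high confidence. Their lower border uses high support and low confidence.

- Their Observation 3.2 allows thresholds to be chosen after mining, for metrics consistent with the order that defines the upper border.
- Their Theorem 3.8 treats convex metrics minimized at confidence $\alpha$, with the borders mined under the final constraints.

Our results concern the combination of these statements and contradict neither one.

Convexity is used to optimize and prune by Morimoto et al. [7] and Morishita and Sese [8]. Nijssen and Kok [9] study correlated patterns with several classes. Keeping the patterns that are undominated under several measures, as in Observation 2.1, is the skyline approach of Soulet et al. [10]. Yang et al. [11] characterize the subgroups of largest Kullback–Leibler divergence at every support threshold under a partition model, without a confidence threshold. We know of no earlier superlinear lower bound on $W_f$ for chi-squared, gini or entropy gain, and no general upper bound better than the $O(n^2)$ count of tables.

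Our proof counts monotone sequences of lattice points. Continued fractions were used for such a problem by Boyd and Steele [2], and later by Liechty and Petersen [6], who study the fractional parts of the multiples of a real number. Their orders are given by linear coordinates. Ours are given by two families of curves that become parallel near a line, so many scales contribute to one sequence.

### 2.3 The Metrics

Until Section 4, $f$ is chi-squared value, gini or entropy gain, with its standard definition. Up to a positive factor depending only on $P$ and $n$,

$$f(a,s)=a\,\varphi\Big(\frac sa-\alpha\Big)+(n-a)\,\varphi\Big(\frac{P-s}{n-a}-\alpha\Big),$$

where a term of weight zero is omitted. For chi-squared and gini, $\varphi(t)=t^2$. For entropy gain,

$$\varphi(t)=(\alpha+t)\ln\frac{\alpha+t}{\alpha}+(1-\alpha-t)\ln\frac{1-\alpha-t}{1-\alpha}.$$

In both cases $\varphi$ is strictly convex and $\varphi(0)=\varphi'(0)=0$. Being a sum of two perspectives of $\varphi$, the function $f$ is convex on the parallelogram. It is non-negative, and vanishes exactly where $s=\alpha a$. Put $\kappa=\varphi''(0)/2$.

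A point is *low* if its confidence is less than $\alpha$. For a low point we have $0<a<n$, and we define

$$h=\alpha a-s,\qquad u=\frac ha,\qquad v=\frac h{n-a}.$$

Its confidence is $\alpha-u$, and

$$f=a\Big[\varphi(-u)+u\,\frac{\varphi(v)}v\Big].\tag{1}$$

Primes on $a,s,u,v,f$ denote the values at a second point. Constants in $O(\cdot)$ are absolute unless stated otherwise. The following estimates are proved in Appendix A.

LEMMA 2.2:

(a) If two distinct low points satisfy $a'\le a$ and $u'\le u$, then $f'<f$.

(b) If $0<u'\le u\le\alpha$, then $u/u'\le\varphi(-u)/\varphi(-u')\le2(u/u')^2$.

(c) Consider a low point and a real number $\sigma$ with $u\le\varepsilon\mu$ and $|\sigma|\le\varepsilon u$, where $\varepsilon\le1/4$. Let $\dot f$ be the derivative of $f$ with respect to $a$ along the line on which $h-\sigma a$ is constant. If $v\le2u$, then

$$f=\kappa\big(au^2+(n-a)v^2\big)(1+O(\varepsilon)),\qquad \dot f=\kappa\big(v^2-u^2+O(\varepsilon u^2)\big).$$

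If $v>2u$, then $\dot f\ge\kappa u^2(3-O(\varepsilon))$.

### 2.4 Continued Fractions

Expand $\alpha$ as a continued fraction whose last partial quotient is at least 2. Let its convergents be $p_0/q_0=0/1,\dots,p_K/q_K=\alpha$. Put $q_{K+1}=n$ and $\sigma_k=\alpha-p_k/q_k$. We use these standard facts [4]:

- $p_k$ and $q_k$ are coprime.
- $|\sigma_k|\le1/(q_kq_{k+1})$, and $|\sigma_k|\ge1/(2q_kq_{k+1})$ for $k<K$. Both bounds hold for all convergents of an irrational number.
- $q_{k+2}\ge2q_k$ for $k+2\le K$. Hence $\sum_{k\le K}(1+\ln q_k)/q_k=O(1)$.
- A reduced fraction $p/q$ at distance less than $1/(2q^2)$ from an irrational number is one of its convergents (Legendre's criterion).

Computing $q_1$, and also $q_2$ when $\alpha>1/2$, shows that the first denominator greater than 1 is $\lfloor1/\mu\rfloor$. Thus $\mu\ge1/(2q_k)$ whenever $q_k\ge2$. Define

$$B(P,n)=\sum_{k\le K,\ q_k\ge2}\frac{\ln q_{k+1}}{q_k}.$$

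Replacing each $\ln q_{k+1}$ by $\ln(q_{k+1}/q_k)$ changes this sum by $O(1)$.

An irrational $\beta$ is a *Brjuno number* if the series $\sum_k(\ln q_{k+1})/q_k$ over its own convergents is finite. Almost all real numbers are Brjuno numbers, but the irrational exceptions are dense. By theorems of Brjuno [3] and Yoccoz [12], the same condition decides whether $z\mapsto e^{2\pi i\beta}z+z^2$ is linearizable at the origin. We use only the definition.

## 3. Complete Sets for Two Classes

### 3.1 Definition of Chains

We begin with an instance on which the borders fail.

OBSERVATION 3.1: For every even $n\ge6$, there is an instance with two conditions and a setting of minconf under which the best chi-squared value is $n(1-4/n)^2$, while every qualifying rule on either border has value 0.

*Proof:* Let $P=n/2$. Condition $A_1$ holds on one positive record and on all negatives but one. Condition $A_2$ holds on the same positive record and on all negatives. Every conjunction is equivalent to $A_1$, $A_2$ or the empty antecedent. The empty antecedent keeps $A_1$ off the upper border, and $A_2$ keeps it off the lower border. Setting minconf to $2/n$ excludes $A_2$. The empty antecedent has value 0, and $A_1$ has the stated value. □

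No rule can have chi-squared value above $n$, so the loss is almost as large as possible. The same example defeats the larger, population-based optimal sets of [1, Section 4].

The rules that the borders omit have the following structure.

DEFINITION (CHAIN): A *chain* is a sequence of low tables along which both $u$ and $f$ strictly decrease.

LEMMA 3.2: In any instance, the low tables with maximal triples can be ordered to form a chain. There are at most $P$ other maximal triples.

*Proof:* Take two distinct low maximal triples with $u'\le u$, and suppose $f'\ge f$. Lemma 2.2a gives $a'>a$, so $s'=a'(\alpha-u')\ge s$. The second triple then dominates the first, which is impossible. Hence $u'\le u$ implies $f'<f$. By symmetry this also excludes $u'=u$.

A table that is not low has $1\le s\le P$ and $a\le s/\alpha$. For fixed $s$, the function $f$ is convex in $a$ and is minimized at $a=s/\alpha$. Among such rules of support $s$, one with smallest $a$ therefore dominates the others. □

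To see why chains can be long, take $\alpha=1/2$. Adding one positive and one negative record to a low rule keeps $h$ fixed. It lowers $u$, and it lowers $f$ until $a$ reaches $n/2$. We can thus move from $a\approx n/4$ to $a\approx n/2$, divide $h$ by 4, and start again. This can be repeated $\Omega(\log n)$ times.

At a general base rate, the added group consists of $q_k$ records, $p_k$ of them positive. We will show that this move is useful over a range of $\ln u$ of length about $\ln(q_{k+1}/q_k)$, and that it yields about $n/(2q_k)$ tables per unit of that range.

### 3.2 The Upper Bound

The *piece* of a chain at scale $z$ consists of its members with $z/e<u\le z$. A *step* is the difference between two consecutive members. Although $a$ can rise and fall along a chain, it cannot travel far within one piece.

LEMMA 3.3: If every member of a piece at scale $z$ has $a\le b$, then its steps satisfy $\sum|\Delta a|\le7b$ and $\sum|\Delta h|\le8bz$.

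*Proof:* Consider consecutive members, so that $u'<u$ and $f'<f$. Put $\lambda=\varphi(-u')/\varphi(-u)$. By Lemma 2.2b, $\lambda\le u'/u$. We claim that if $a'>a$, then $\lambda a'<a$.

If $v'<v$, then $a'u'=(n-a')v'<(n-a)v=au$, and the claim follows. If $v'\ge v$, then $\varphi(v')/v'\ge\varphi(v)/v$ by convexity. Equation (1) now gives $f'\ge\lambda a'f/a$, and the claim follows from $f'<f$.

An increase in $a$ is therefore at most

$$b\ln\frac{a'}a\le b\ln\frac{\varphi(-u)}{\varphi(-u')}.$$

The last expression is positive for every step. By Lemma 2.2b, its sum over the piece is at most $b\ln(2e^2)<3b$. The decreases in $a$ exceed the increases by at most $b$ in total, which proves the first bound. The second follows from $|\Delta h|\le z|\Delta a|+b|\Delta u|$. □

We next assign scales to convergents. When $k$ is fixed, write $p,q,\sigma,\hat q$ for $p_k,q_k,\sigma_k,q_{k+1}$. The *scales of $k$* are the numbers $z=e^{-j}/q^2$, for $j=0,1,\dots$, that exceed $1/\hat q^{\,2}$. A scale is *main* if $z>1/(q\hat q)$. There are $\lceil\ln(\hat q/q)\rceil$ main scales.

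For a main scale with $q\ge2$, put

$$\varepsilon(z)=2qz+\frac e{q\hat qz}.$$

The facts in Section 2.4 give

$$u\le\varepsilon(z)\mu\quad\text{and}\quad|\sigma|\le\varepsilon(z)u\qquad\text{whenever } z/e\le u\le z.\tag{2}$$

Over the main scales of $k$, each term of $\varepsilon(z)$ runs through a bounded geometric progression. Hence

$$\sum_z\varepsilon(z)=O(1),\qquad\sum_z\sqrt{\varepsilon(z)}=O(1).\tag{3}$$

LEMMA 3.4: Every chain has at most $\frac n2B(P,n)+O(n)$ members.

*Proof:* For a low table, $h$ is a positive multiple of $1/q_K$. Thus $1/(q_Kn)<u<1$, and the pieces at the scales of $k=0,\dots,K$ cover the chain. There are $O(\log n)$ such pieces, so it suffices to count the steps inside them.

Fix $k$. Call a step *parallel* if $(\Delta a,\Delta s)$ is an integer multiple of $(q,p)$. We count four kinds of steps.

*Steps that are not parallel.* For these, $p\Delta a-q\Delta s=q(\Delta h-\sigma\Delta a)$ is a non-zero integer. By Lemma 3.3 with $b=n$, a piece has at most $8nqz+7n/\hat q$ of them. There are at most $2\ln(\hat q/q)+1$ scales, so the total is $O(n/q)$.

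*Parallel steps at scales that are not main.* If $k=K$, these pieces are empty. Otherwise each such step has $|\Delta h|\ge q|\sigma|\ge1/(2\hat q)$, so a piece has at most $16nz\hat q$ of them. Summing over $z\le1/(q\hat q)$ gives $O(n/q)$.

*Parallel steps at main scales, when $q=1$.* If such scales exist, then $\hat q=\lfloor1/\mu\rfloor$, so $z>\mu$. Every table has $h\le\alpha(n-P)\le\mu n$. Lemma 3.3 therefore applies with $b=e\mu n/z$, and the piece has at most $7e\mu n/z$ parallel steps. The total is $O(n)$.

*Parallel steps at main scales, when $q\ge2$.* Write $\varepsilon=\varepsilon(z)$. We claim that the piece has at most

$$\frac n{2q}(1+O(\varepsilon))+O(1)\tag{4}$$

such steps. Lemma 3.3 always gives the bound $7n/q$, so we may assume that $\varepsilon$ is below a small absolute constant.

A parallel step preserves $h-\sigma a=a(u-\sigma)$, which is positive by (2). Since $u$ decreases, $a$ increases, and so $a'\ge a+q$. Since $f$ is convex and $f'<f$, we have $\dot f<0$ at the start of the step. Lemma 2.2c then gives $v\le u(1+O(\varepsilon))$. As $v/u=a/(n-a)$, it follows that $a\le\frac n2(1+O(\varepsilon))$. The step therefore lowers $\ln(u-\sigma)$ by

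$$\ln\frac{a'}a\ge\frac q{a+q}\ge\frac q{\frac n2(1+O(\varepsilon))+q}.$$

Every step of the piece lowers $\ln(u-\sigma)$, and by (2) the total drop is at most $1+O(\varepsilon)$. This proves (4).

By (3), the sum of (4) over the main scales is $\frac n{2q}\ln(\hat q/q)+O(n/q)$, plus $O(1)$ per scale. Summing all four kinds over $k$ proves the lemma. □

### 3.3 The Lower Bound for Conjunctions

The proof above suggests that a longest chain should keep $a$ just below $n/2$. We construct such a chain and then a data-set that produces it. A *run* is a sequence of tables in arithmetic progression whose difference is $(q_k,p_k)$ for some $k$.

LEMMA 3.5: Suppose $n$ is sufficiently large and $2\le q_k\le\ln n$ for some $k$. Then there is a chain of at least $\frac n2B(P,n)-O(n)$ tables. It consists of $O(\log^2n)$ runs, and all its supports lie between $0.45P$ and $0.5P$.

*Proof:* Fix $k$ with $2\le q\le\ln n$, and a main scale $z$ of $k$. Put $\varepsilon=\varepsilon(z)$ and $w=\sqrt\varepsilon+1/\ln n$. We will choose a large absolute constant $c$, and then a small absolute constant $w_0$. The scale is used only if $w\le w_0$.

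*The runs at one scale.* Let

$$a_-=n(\tfrac12-2w),\qquad a_+=n(\tfrac12-w),\qquad\rho=a_+/a_-.$$

Then $\ln\rho=2w+O(w^2)$. For a positive integer $J$, let $R_J$ consist of the integer points with $pa-qs=J$ and $a_-\le a\le a_+$, in order of increasing $a$. Since $p$ and $q$ are coprime, this is a progression with difference $(q,p)$ and at least $wn/q-1$ members. On its line,

$$u=\sigma+\frac J{qa}.\tag{5}$$

We take $J$ from the interval

$$\tfrac12qnz\,e^{-1+cw}\le J\le\tfrac12qnz\,e^{-cw}.$$

Start with the largest integer in the interval. After $J$, take the largest integer strictly below $J/\rho$, and stop on leaving the interval.

Because $\hat q\le n$, every number in the interval is at least $1/(2\varepsilon)\ge1/(2w^2)$. Each rounding thus changes $\ln J$ by $O(w^2)$, and we obtain $(1+O(w))/(2w)$ runs. Also $q/(wn)\le(\ln n)^2/n\le w$. The runs therefore contain at least

$$\frac n{2q}(1-O(w))\tag{6}$$

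points in total.

*Their location.* For all real $a\in[a_-,a_+]$, equations (2) and (5) give $u=\frac{2J}{qn}(1+O(w))$, with a constant independent of $c$. If $c$ is large enough, then $z/e<u<z$, so (2) holds at these points. For small $w_0$, it follows that $s=a(\alpha-u)$ lies between $0.45P$ and $0.5P$, and that $a-s=a(1-\alpha+u)$ lies between $0$ and $n-P$. The points of $R_J$ are thus low tables.

We also have $v=u(1+O(w))$. Lemma 2.2c gives $f=\kappa n\big(\frac{2J}{qn}\big)^2(1+O(w))$, again with a constant independent of $c$. For large enough $c$ we conclude that

$$z/e<u<z,\qquad\kappa n(z/e)^2<f<\kappa nz^2.\tag{7}$$

*They form a chain.* Within a run, $u$ decreases by (5). Along its whole segment we have $v/u=a/(n-a)\le1-2w$. Since $\varepsilon\le w^2$, Lemma 2.2c gives $\dot f\le\kappa u^2(-2w+O(w^2))<0$.

Now pass from the end of $R_J$ to the start of the next run $R_{J'}$. Here $u$ decreases, because $J'/a_-<J/a_+$. The value of $a$ does not increase, because $a_+-a_-\ge2q$. By Lemma 2.2a, $f$ decreases as well.

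*Combining the scales.* At a used scale we have $\varepsilon<1$, so $z/e>1/(q\hat q)$. The interval $(z/e,z)$ therefore lies in $(q_{k+1}^{-2},q_k^{-2})$. These intervals are pairwise disjoint, even for different $k$. By (7), concatenating the chains in order of decreasing $z$ gives a single chain. It uses $O(\log n)$ scales with $O(\log n)$ runs each.

After enlarging its constant, bound (6) holds trivially at the unused main scales. By (3), the values of $w$ over the main scales of $k$ sum to $O(1)$. Index $k$ thus contributes at least $\frac n{2q}(\ln(\hat q/q)-O(1))$ tables. The omitted indices contribute at most $\sum_{q_k>\ln n}(\ln n)/q_k=O(1)$ to $B(P,n)$. Summing over $k$ completes the proof. □

To realize this chain, we must prevent conjunctions from creating rules that dominate its members. We also want few columns, for which we use a *counter*. Given $L$ disjoint blocks of records, let $d$ satisfy $2^d-1\le L<2^{d+1}-1$. Group the blocks into *bundles* of $0,1,2,4,\dots,2^{d-1}$ and $L-2^d+1$ blocks. Then non-empty collections of bundles contain every number of blocks from $0$ to $L$.

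LEMMA 3.6: For the chain of Lemma 3.5, there is a data-set with $n$ records, $P$ positives and $O(\log^3n)$ three-valued columns with the following property. The tables of the non-empty conjunctions of attribute/value tests that have support at least $0.4P$ are exactly the members of the chain.

*Proof:* For each run, choose a set $X$ of records whose table is the last member of that run. Choose its positives uniformly at random, independently for different runs.

Two such sets share at most $P/4$ positives in expectation. By Hoeffding's inequality for sampling without replacement [5], the number of marked elements in a sample of size $m$ exceeds its mean by $t$ or more with probability at most $e^{-2t^2/m}$. Two sets therefore share $0.4P$ or more positives with probability at most $e^{-0.09P}$. The hypothesis of Lemma 3.5 gives $P\ge n/(2\ln n)$. By a union bound, we can fix the sets so that every pair shares fewer than $0.4P$ positives.

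Suppose a run has $L+1$ members and difference $(q,p)$. Inside its set $X$, choose $L$ disjoint blocks of $p$ positives and $q-p$ negatives each. This is possible because the first member of the run is a table. Form a counter from these blocks.

For each bundle $Y$, create a column with value 0 exactly on $X\setminus Y$. Give the remaining records the values 1 and 2, splitting their positives as evenly as possible. Each of these two values occurs on at most $0.275P+1<0.4P$ positives.

A conjunction that tests a value 1 or 2, or that uses columns from two runs, has support below $0.4P$. Any other non-empty conjunction selects some $X$ with a collection of its bundles removed. The resulting tables are exactly the members of that run. □

These lemmas give our main result.

THEOREM 3.7: Let $f$ be two-class chi-squared value, gini or entropy gain. Uniformly for $0<P<n$,

$$W_f(P,n)=\frac n2B(P,n)+O(n).$$

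The lower bound holds for conjunctions over $O(\log^3n)$ three-valued columns with no fixed constraints, even if minsup stays at $0.4P$ and only minconf varies.

*Proof:* Observation 2.1 and Lemmas 3.2 and 3.4 give the upper bound. If the hypotheses of Lemma 3.5 fail, then $B(P,n)=O(1)$ and the lower bound is trivial.

Otherwise use the data-set of Lemma 3.6. Set minsup to $0.4P$, and set minconf to the confidence of a chain member $T$. The qualifying tables are $T$, the later members of the chain, and the table of the empty antecedent. All but $T$ have smaller value than $T$. A complete set therefore contains a rule for every member of the chain. □

### 3.4 Implications

COROLLARY 3.8: Let $f$ be as in Theorem 3.7.

(a) Both $\max_PW_f(P,n)$ and $W_f(\lfloor n/2\rfloor,n)$ equal $\frac14n\ln n+O(n)$.

(b) If $P/n$ is a fixed reduced fraction $p/q$, then $W_f(P,n)=\frac1{2q}n\ln n+O_q(n)$.

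(c) For irrational $\beta\in(0,1)$, the ratio $W_f(\lfloor\beta n\rfloor,n)/n$ is bounded if $\beta$ is a Brjuno number, and tends to infinity otherwise.

*Proof:* For (a), telescoping gives $\sum_{q_k\ge2}\ln(q_{k+1}/q_k)/q_k\le\frac12\ln n$. When $P=\lfloor n/2\rfloor$ and $n\ge4$, we have $q_1=2$ and $q_2=n$. For (b), only the last term of $B(P,n)$ depends on $n$.

For (c), every fixed initial segment of the expansion of $\beta$ agrees with that of $P/n$ once $n$ is large. So $B(P,n)\to\infty$ if the series for $\beta$ diverges.

Suppose the series converges. The terms of $B(P,n)$ with $q_{k+1}\le4q_k^2$ sum to $O(1)$. For any other term,

$$\Big|\beta-\frac{p_k}{q_k}\Big|\le\frac1n+\frac1{q_kq_{k+1}}\le\frac2{q_{k+1}}<\frac1{2q_k^2}.$$

Hence $p_k/q_k$ is a convergent of $\beta$. If $r$ is the next denominator for $\beta$, then $1/(2q_kr)\le2/q_{k+1}$, so $q_{k+1}\le4q_kr$. These terms therefore sum to at most the series for $\beta$ plus $O(1)$. □

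The logarithmic factor remains if rules of small chi-squared value are discarded. At $\alpha=1/2$, the chi-squared value is $4f$, which exceeds $4n(z/e)^2$ by (7). For any $1\le\tau\le n$, summing (6) over the scales with $4n(z/e)^2\ge\tau$ gives at least $\frac n8\ln(n/\tau)-O(n)$ required rules of value at least $\tau$.

The bound also applies to summaries other than lists of rules. In Lemma 3.6, treat each table as a run of its own, and keep the columns of an arbitrary subset of the chain. The union bound still applies, now with $O(n\log n)$ columns. The query used for $T$ in Theorem 3.7 has optimal value $f(T)$ exactly when $T$ was kept. Any summary that determines all optimal values must distinguish all subsets, and so needs $\frac n2B(P,n)-O(n)$ bits in the worst case.

## 4. Extensions That Need Quadratically Many Rules

Keeping a best rule for each pair $(a,s)$ always gives a complete set of $O(n^2)$ rules. In this section we show that this trivial bound has the right order in two broader settings.

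### 4.1 General Convex Metrics

Call a metric *admissible* if it is convex on the parallelogram and attains its minimum at every point with $s=\alpha a$. These are the properties on which Theorem 3.8 of [1] rests.

THEOREM 4.1: For even $n$, the maximum of $W_f(n/2,n)$ over admissible $f$ is $\frac3{4\pi^2}n^2+O(n\log n)$. The lower bound holds for conjunctions over $O(\log n)$ binary columns, with a metric that depends on $n$.

*Proof:* Confidence values below $1/2$ correspond to reduced fractions $s/t$ with $0\le s<t\le n/2$. The number of reduced fractions in $[0,1)$ with denominator at most $x$ is $3x^2/\pi^2+O(x\log x)$ [4], so the number of these values is the stated quantity.

An admissible metric does not decrease along a ray from the origin. At each low confidence value, a rule with largest $a$ therefore dominates the others. The argument of Lemma 3.2 bounds the remaining maximal triples by $P$. This proves the upper bound.

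For the lower bound, form one counter from the positive records and one from the negative records, using single records as blocks. Give each bundle a binary membership column. Every table then belongs to some conjunction.

Let $c_1<\dots<c_M$ be the low confidence values, and put $c_{M+1}=1/2$. Define

$$f(a,s)=\sum_{i=1}^M\lambda_i\max(0,\;c_{i+1}a-s)$$

with positive weights $\lambda_i$. This metric is admissible. On rules of confidence at least $c_i$, the terms before the $i$-th vanish, and the $i$-th is positive only at confidence exactly $c_i$. Choose $\lambda_M,\dots,\lambda_1$ in turn, each large enough that the best rule under minconf $c_i$ has confidence exactly $c_i$. A complete set then needs $M$ rules. □

### 4.2 Three Classes

Chi-squared, gini and entropy gain are defined for any number of classes, although [1] restricts attention to two. Suppose that the consequent is one of three classes and that the metric uses all three.

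THEOREM 4.2: Let $n$ be a sufficiently large multiple of 30. There is a data-set with three equal classes and $O(\log n)$ three-valued columns on which, for each of the three metrics, a complete set of conjunctions needs $\Omega(n^2)$ rules. This holds even if minconf is always at least $0.4$, which exceeds the base rate.

*Proof:* Let $m=n/3$. Describe a rule by its class counts $t=(t_0,t_1,t_2)$, where $t_0$ is its support. Put $x_i=t_i/a$ and $y_i=(m-t_i)/(n-a)$. Each metric is an increasing affine function of

$$\Phi(t)=aH(x)+(n-a)H(y).$$

Here $H(x)=\sum x_i^2$ for gini and, because the classes are equal, for chi-squared. For entropy gain, $H(x)=\sum x_i\ln x_i$. The respective partial derivatives with respect to $t_i$ are

$$2(x_i-y_i)-\|x\|^2+\|y\|^2\qquad\text{and}\qquad\ln(x_i/y_i).$$

They depend only on $t/m$. At $t^*=m(0.5,0.4,0.1)$, the two gradients are $(0.435,\,0.135,\,-0.765)$ and $(\ln2,\,\ln\frac43,\,\ln\frac29)$.

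Consider the points

$$T(i,j)=t^*+i(1,0,1)+j(0,1,0),\qquad0\le i,j\le L=\lfloor\eta m\rfloor.$$

By continuity, there is an absolute constant $\eta>0$ such that throughout this square

$$\frac{\partial\Phi}{\partial i}\le-0.3,\qquad0.1\le\frac{\partial\Phi}{\partial j}\le0.3,\qquad\frac{t_1+t_2}{t_0}\le1.5.$$

The last inequality says that confidence is at least $0.4$.

Suppose a move between two distinct points of the square lowers neither support nor confidence. Then $\Delta i\ge0$ and $\Delta i+\Delta j\le1.5\Delta i$, so $\Delta j\le\Delta i/2$. If $\Delta j>0$, then $\Delta\Phi\le-0.15\Delta i<0$. Otherwise $\Delta\Phi\le-0.3\Delta i+0.1\Delta j<0$. Thus none of the $(L+1)^2$ integer points dominates another.

Choose a set $X$ with counts $T(L,L)$. Inside it, form two disjoint counters, one from $L$ blocks with counts $(1,0,1)$ and one from $L$ blocks with counts $(0,1,0)$. Create a column for each bundle as in Lemma 3.6. A test of value 1 or 2 has support at most $m/4+1$. The conjunctions of support at least $m/2$ therefore give exactly the points $T(i,j)$ and the empty antecedent, whose confidence is $1/3$. Each $T(i,j)$ is the unique optimal point when the thresholds equal its own support and confidence. □

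## 5. Conclusions

We have determined, to within $O(n)$, the worst-case number of rules needed to answer every setting of minimum support and confidence for two-class chi-squared value, gini and entropy gain. The number is governed by a Brjuno sum of the base rate and reaches $\frac14n\ln n+O(n)$. No refinement of the support/confidence borders can therefore give exact answers for these metrics while always remaining linear in size. The near-linear upper bound depends on the form of the metrics and on having two classes, since general convex metrics or a third class can force $\Theta(n^2)$ rules.

These are worst-case bounds on size. They do not address mining time or the sizes that arise on natural data. We also leave open whether $W_f(\lfloor\beta n\rfloor,n)/n$ converges when $\beta$ is a Brjuno number.

## Appendix A

Here we prove Lemma 2.2.

(a) Strict convexity and $\varphi(0)=\varphi'(0)=0$ imply that $\varphi(-u)/u$ and $\varphi(v)/v$ are positive and strictly increasing. The quantity $v=au/(n-a)$ increases with both $a$ and $u$. The claim follows from (1).

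(b) The first inequality is the monotonicity of $\varphi(-u)/u$. The second is immediate for $\varphi(t)=t^2$. For entropy gain,

$$\varphi''(t)=\frac1{\alpha+t}+\frac1{1-\alpha-t},$$

so Taylor's formula gives

$$\frac{\varphi(-u)}{u^2}=\int_0^1\frac{1-\tau}{\alpha-\tau u}\,d\tau+\int_0^1\frac{1-\tau}{1-\alpha+\tau u}\,d\tau.$$

Since $\alpha(1-\tau)\le\alpha-\tau u\le\alpha$, the first integral lies between $1/(2\alpha)$ and $1/\alpha$. The second decreases with $u$. Hence $\varphi(-u)/u^2\le2\varphi(-u')/u'^2$.

(c) For $|t|\le2u$ we have $|t|\le2\varepsilon\mu\le\mu/2$. For both choices of $\varphi$, it follows that $\varphi''(t)=2\kappa(1+O(\varepsilon))$ on this range. This gives the estimate for $f$ when $v\le2u$.

Differentiating $f=a\varphi(-h/a)+(n-a)\varphi(h/(n-a))$ with $dh/da=\sigma$ gives

$$\dot f=\varphi(-u)+(u-\sigma)\varphi'(-u)-\varphi(v)+(v+\sigma)\varphi'(v)=\int_{-u}^{v}(t+\sigma)\varphi''(t)\,dt,$$

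where the value may be $+\infty$ on the boundary $v=1-\alpha$. If $v\le2u$, the estimate for $\varphi''$ and the bound $|\sigma|\le\varepsilon u$ show that the integral is $\kappa(v^2-u^2+O(\varepsilon u^2))$. If $v>2u$, the integrand is positive beyond $2u$. The integral is then at least its value with upper limit $2u$, which is $\kappa u^2(3+O(\varepsilon))$. □
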